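# Lower Bounds for Pairwise Relaxations of Bilinear Functions over Arbitrary Convex Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The McCormick relaxation of a product of two variables can be tightened by projecting the feasible region onto those variables. We determine how far this can be taken when each product is relaxed separately. On every compact convex region in $\mathbb R^n$ with no fixed variable, some bilinear objective takes values in $[-1,1]$ while its relaxation has optimal value at most $-c\sqrt n$, even with exact convex hulls over all the projections. This order is best possible, and it survives $\Omega(\sqrt n)$ rounds of bound refinement. If the variables form $L$ equal blocks, with $L$ fixed and no products inside a block, then the worst-case ratio of largest gaps on the most favorable region is $n^{1/2-1/(2^L-2)}$, up to logarithmic factors. The McCormick inequalities already attain this exponent.

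**Keywords:** bilinear functions; convex envelopes; two-dimensional projections; lower bounds.

## 1 Introduction

Consider the bilinear program

$$\min_{x\in\mathcal P}\ f(x):=q_0+q^Tx+\sum_{jk\in E}Q_{jk}x_jx_k, \tag{1}$$

where $G=(V,E)$ is a simple graph on $V=\{1,\dots,n\}$ and $n\ge2$. We say that $f$ is a bilinear function on $G$. Throughout, $\mathcal P$ is a *region*, meaning a nonempty compact convex subset of $\mathbb R^n$ on which no coordinate is constant. The usual relaxation replaces each product by a variable $\sigma_{jk}$ and imposes the inequalities of McCormick [10], which describe the convex hull of one product over a rectangle [1].

Mitchell, Pang and Yu [11] replaced the rectangle by the projection $\mathcal P^{jk}$ of $\mathcal P$ onto $(x_j,x_k)$. From bounds on $x_j-\alpha x_k$ they derived second order cone constraints valid for

$$\Xi^{jk}:=\{(x_j,x_k,x_jx_k):(x_j,x_k)\in\mathcal P^{jk}\},$$

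and they reported large reductions in the relaxation gap. Linderoth [7] treated triangles, and Locatelli [8] showed how to compute the envelopes over convex polygons. Müller et al. [12] built projections into a global solver. Göß et al. [5] and Zhu et al. [16] have recently studied further planar domains. Imposing inequalities valid for the individual sets $\Xi^{jk}$ can give at most the *pairwise relaxation*

$$x\in\mathcal P,\qquad (x_j,x_k,\sigma_{jk})\in\operatorname{conv}\Xi^{jk}\quad (jk\in E). \tag{2}$$

The strength of (2) is understood when $\mathcal P$ is a box. Luedtke et al. [9] proved that its gap is within a factor 2 of the convex hull gap if the coefficients are positive. Boland et al. [2] proved that the worst factor for general coefficients is $\Theta(\sqrt n)$, with the lower bound holding already for complete bipartite graphs. On a box, however, the projections carry no information beyond the variable bounds. These results leave open whether (2) has a better guarantee on other regions.

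We show that for the complete graph it never does: the $\sqrt n$ lower bound holds on every region, for an objective that depends on the region. For other graphs the shape of the region can help. For balanced complete $L$-partite graphs, the best exponent over all regions is

$$\kappa_L:=\frac12-\frac1{2^L-2},$$

which equals $0,\frac13,\frac37,\frac7{15}$ for $L=2,3,4,5$. Our lower bounds concern (2) and weaker relaxations. They do not cover constraints that link different products, such as semidefinite constraints.

The gaps are defined in §2, where we also treat symmetric regions. We select a point of the region in §3 and construct the objective in §4. The exponents $\kappa_L$ are derived in §5. In §6 we give a region on which linking the products removes the loss.

## 2 Pairwise bounds on a sum of products

For $x\in\mathcal P$, the values of $\sigma_{jk}$ allowed by (2) form an interval containing $x_jx_k$. Let $g_{jk}(x)$ be its length. Let $f^-(x)$ and $f^+(x)$ be the least and greatest values of the linearized objective allowed by (2) at $x$. Then $f^-$ is convex, $f^-\le f\le f^+$, and

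$$\operatorname{pgap}_f(x):=f^+(x)-f^-(x)=\sum_{jk\in E}|Q_{jk}|\,g_{jk}(x).$$

Define $\operatorname{mgap}_f$ in the same way from the McCormick inequalities on the smallest box containing $\mathcal P$. Let $\operatorname{hgap}_f$ be the difference between the concave and convex envelopes of $f$ over $\mathcal P$. We have $\operatorname{hgap}_f\le\operatorname{pgap}_f\le\operatorname{mgap}_f$. All these constructions commute with translating and rescaling the individual variables.

Let $\rho(G,\mathcal P)$ be the infimum of the numbers $\rho\ge0$ such that

$$\max_{\mathcal P}\operatorname{pgap}_f\le\rho\,\max_{\mathcal P}\operatorname{hgap}_f\quad\text{for every bilinear function $f$ on $G$.}$$

A lower bound on $\rho(G,\mathcal P)$ is also a lower bound on the pointwise ratio used in [2, 9].

A *$\lambda$-witness* for $(G,\mathcal P)$ is a function

$$f(x)=\sum_{jk\in E}Q_{jk}(x_j-z_j)(x_k-z_k),\qquad z\in\mathcal P,$$

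with $|f|\le1$ on $\mathcal P$ and $f^-(z)\le-\lambda$. For this objective, (1) has optimal value at least $-1$ and its relaxation has optimal value at most $-\lambda$. Also, $\operatorname{hgap}_f\le2$ and $\operatorname{pgap}_f(z)\ge\lambda$, so

$$\rho(G,\mathcal P)\ge\lambda/2. \tag{3}$$

On centrally symmetric regions, projections can remove at most three quarters of the largest McCormick gap. The regions of the diamond problems in [11, §6.1] attain this limit.

**Proposition 1.** *If $\mathcal P$ is centrally symmetric, then $\max\operatorname{pgap}_f\ge\frac14\max\operatorname{mgap}_f$ for every bilinear $f$. Equality holds for $\mathcal P=\{x:|x_j|+|x_k|\le1\text{ for all }j\ne k\}$.*

*Proof.* Take the bounding box to be $[-1,1]^n$. Each McCormick interval has length at most 2, with equality at the origin. For $y\in\mathcal P$, averaging $y$ and $-y$ shows that $(0,0,y_jy_k)\in\operatorname{conv}\Xi^{jk}$.

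Choose $u,v\in\mathcal P$ with $u_j=v_k=1$. The points $y=su+tv$ with $s^2+t^2=\frac12$ lie in $\mathcal P$. On this circle, $y_jy_k=(s+tv_j)(su_k+t)$ ranges over an interval of length $\frac12\|(1,v_j)\|\,\|(u_k,1)\|$. Hence $g_{jk}(0)\ge\frac12$, which gives the inequality. On the diamond region $|x_jx_k|\le\frac14$, so $g_{jk}\le\frac12$ everywhere. □

Without symmetry, projections can gain a factor of order $n$. A lower bound for (2) therefore does not follow from one for the McCormick relaxation.

**Example 1.** Let $E$ be a perfect matching and $f=\sum_{jk\in E}x_jx_k$. Let $\mathcal P$ be the convex hull of the origin and the points $2e_j-e_k$ and $2e_k-e_j$ for $jk\in E$. The bounding box is $[-1,2]^n$, and $\operatorname{mgap}_f(0)=3n/2$. On $\mathcal P$ we have $|x_jx_k|\le2(x_j+x_k)$ for $jk\in E$, and $\sum_jx_j\le1$. Thus $\operatorname{pgap}_f\le4$ throughout $\mathcal P$.

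## 3 Choosing a point

For the lower bounds, scale the variables so that each ranges over an interval of length 1 on $\mathcal P$. Put $K:=\mathcal P-\mathcal P\subseteq[-1,1]^n$.

For $j\ne k$, let $\mathcal L_{jk}$ be the set of functions on $\mathcal P$ of the form $\alpha x_j+\beta x_k+\gamma$ that have minimum 0 and maximum 1. This is a nonempty compact subset of a vector space of dimension at most 3. The *depth* of $x\in\mathcal P$ in the projection is

$$\theta_{jk}(x):=\min\{\ell(x):\ell\in\mathcal L_{jk}\}.$$

It is a nonnegative, continuous and concave function of $x$.

**Lemma 1.** *For every $z\in\mathcal P$ we have $g_{jk}(z)\ge\theta_{jk}(z)/25$.*

*Proof.* Translate so that $z=0$, and write $\theta=\theta_{jk}(0)$. We claim that $y\in\mathcal P^{jk}$ implies $-\theta y\in\mathcal P^{jk}$. The point $-\theta y$ lies in the affine hull of $\mathcal P^{jk}$. If it were outside $\mathcal P^{jk}$, some $\ell\in\mathcal L_{jk}$ would be negative there. But

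$$\ell(-\theta y)=(1+\theta)\ell(0)-\theta\ell(y)\ge(1+\theta)\theta-\theta\ge0.$$

Give $y$ weight $\theta/(1+\theta)$ and $-\theta y$ weight $1/(1+\theta)$. This shows that $(0,0,\theta y_jy_k)\in\operatorname{conv}\Xi^{jk}$, so $g_{jk}(0)\ge\theta|y_jy_k|$.

There are $u,v\in\mathcal P^{jk}$ with $|u_j|\ge\frac12$ and $|v_k|\ge\frac12$. If $|u_k|\ge\frac1{10}$ take $y=u$, and if $|v_j|\ge\frac1{10}$ take $y=v$. Otherwise both coordinates of $y=(u+v)/2$ have absolute value at least $\frac15$. In each case $|y_jy_k|\ge\frac1{25}$. □

There need not be a point that is deep in all the projections. We use a point that maximizes the product of the depths, in the manner of an analytic center. Its optimality condition shows that small depths force approximate linear relations between the variables.

**Lemma 2.** *There are a point $z\in\mathcal P$, an orientation $j\to k$ of every pair of indices, and numbers $t_{jk}\ge1/(n+1)$ and $\mu_{jk}$, such that*

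$$g_{jk}(z)\ge t_{jk}/50 \tag{4}$$

*and such that, for every $d\in K$, the residuals $r_{jk}(d):=d_j-\mu_{jk}d_k$ satisfy*

$$|r_{jk}(d)|\le2,\qquad \sum_{j\to k}\frac{|r_{jk}(d)|}{t_{jk}}\le8n^2. \tag{5}$$

*Proof.* A classical theorem of Minkowski (see [4]) states that an affine function with range $[0,1]$ on a $p$-dimensional compact convex set is at least $1/(p+1)$ at its centroid. Thus the centroid $z^0$ of $\mathcal P$ has all depths at least $1/(n+1)$.

Let $z^1$ maximize $\prod_{j<k}\theta_{jk}$ over $\mathcal P$, and write $\theta^*_{jk}=\theta_{jk}(z^1)>0$. Set

$$z=\tfrac12(z^0+z^1),\qquad t_{jk}=\max\{\theta^*_{jk},\,1/(n+1)\}.$$

Concavity gives $\theta_{jk}(z)\ge t_{jk}/2$, and (4) follows from Lemma 1.

For $x\in\mathcal P$ and $s\in[0,1]$, concavity and the optimality of $z^1$ give

$$\prod_{j<k}\bigl(1-s+s\,\theta_{jk}(x)/\theta_{jk}^*\bigr)\le1.$$

Differentiating at $s=0$ yields $\sum_{j<k}\theta_{jk}(x)/\theta^*_{jk}\le\binom n2$. Equivalently,

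$$\max_{x\in\mathcal P}\ \min_{\bar\ell_{jk}\in\operatorname{conv}\mathcal L_{jk}}\ \sum_{j<k}\frac{\bar\ell_{jk}(x)}{\theta^*_{jk}}\le\binom n2 .$$

The sum is affine in each of its two arguments, and both range over compact convex sets. By the minimax theorem, one choice of the functions $\bar\ell_{jk}$ works for every $x$.

By Carathéodory's theorem, $\bar\ell_{jk}$ is a convex combination of at most four members of $\mathcal L_{jk}$. These are nonnegative on $\mathcal P$, so the one with the largest weight, $\ell_{jk}$, satisfies $\ell_{jk}\le4\bar\ell_{jk}$ on $\mathcal P$. Since $t_{jk}\ge\theta^*_{jk}$, we obtain

$$\sum_{j<k}\ell_{jk}(x)/t_{jk}\le2n^2\qquad(x\in\mathcal P). \tag{6}$$

Write $\ell_{jk}=\alpha x_j+\beta x_k+\gamma$. Its range has length 1, so $|\alpha|+|\beta|\ge1$. Name the two indices so that $|\alpha|\ge\frac12$, orient the pair as $j\to k$, and set $\mu_{jk}=-\beta/\alpha$. For $d=x-x'$ with $x,x'\in\mathcal P$,

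$$r_{jk}(d)=\bigl(\ell_{jk}(x)-\ell_{jk}(x')\bigr)/\alpha .$$

Hence $|r_{jk}(d)|\le2$ and $|r_{jk}(d)|\le2\ell_{jk}(x)+2\ell_{jk}(x')$. Now (5) follows from (6). □

If $G$ has an edge $jk$, then (4) shows that one of $\pm(x_j-z_j)(x_k-z_k)$ is a $\frac1{100(n+1)}$-witness. In proving the lower bounds below we may therefore assume that $n$ is large, at the cost of reducing the constants.

## 4 Choosing an objective

Fix the data from Lemma 2 and a parameter $0<\varepsilon<1$, and put $\eta=\varepsilon/16$. For an integer $i\ge1$, call an index $j$ *$i$-tight* if at least $\eta n/i^3$ arcs $j\to k$ have $t_{jk}\le2^{-i}$. All arcs are counted here, whether or not they are edges of $G$.

The *level* of $j$ is the largest $i$ for which it is $i$-tight, or 0 if there is none. Let $V_i$ be the set of indices of level $i$. No level exceeds $\log_2(n+1)$.

For a compact set $U$, write

$$R(U)=\max_{u\in U}\|u\|,\qquad w(U)=\mathbb E\max_{u\in U}\xi^Tu,$$

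where the norm is Euclidean and $\xi$ is a standard Gaussian vector. We show that variables of high level have little room to move, once a few directions are discarded. The subvector of $d$ indexed by $A$ is denoted $d_A$.

**Lemma 3.** *Let $\emptyset\ne A\subseteq V_a$. There is a subspace $H\subseteq\mathbb R^A$ of codimension at most $2a^3/\eta$ such that the orthogonal projection $U$ of $\{d_A:d\in K\}$ onto $H$ satisfies*

$$R(U)\le8(a+1)^{3/2}\Bigl(\frac{2^{-a}n}{\eta}\Bigr)^{1/2},\qquad w(U)\le36(a+1)^{7/2}\,\frac{2^{-a}n}{\eta}.$$

*Proof.* If $a=0$, take $H=\mathbb R^A$. Then $R(U)\le\sqrt n$ and $w(U)\le n$.

Suppose $a\ge1$, and let $D=\lceil\eta n/a^3\rceil$. For each $j\in A$, select exactly $D$ arcs $j\to k$ with $t_{jk}\le2^{-a}$. For $k\in V$, let $A_k$ be the set of $j\in A$ for which $j\to k$ is selected. Given $d\in K$, let $r^k\in\mathbb R^A$ have entries $r_{jk}(d)$ on $A_k$ and zeros elsewhere. By (5),

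$$\frac1D\sum_k\|r^k\|_1\le S:=8a^3\,\frac{2^{-a}n}{\eta},\qquad\|r^k\|_\infty\le2. \tag{7}$$

Let $\Pi_k$ be the orthogonal projector onto the vectors that are supported on $A_k$ and orthogonal to $(\mu_{jk})_{j\in A_k}$. Then $\Pi_kd_A=\Pi_kr^k$. Define

$$M=\frac1D\sum_k\Pi_k .$$

Each $j\in A$ lies in exactly $D$ of the sets $A_k$, so $0\preceq M\preceq I$. Since $\operatorname{tr}\Pi_k\ge|A_k|-1$, we also have $\operatorname{tr}(I-M)\le n/D\le a^3/\eta$.

Let $H$ be spanned by the eigenvectors of $M$ with eigenvalue at least $\frac12$. Its codimension is at most $2a^3/\eta$. The projector onto $H$ can be written as $YM$, where $Y$ is symmetric with spectral norm at most 2. By (7),

$$\|YMd_A\|^2\le4\,d_A^TMd_A=\frac4D\sum_k\|\Pi_kr^k\|^2\le8S,$$

which gives the bound on $R(U)$.

For the width, put $\zeta_{jk}=\frac12(\Pi_kY\xi)_j$. This is a centered Gaussian variable of variance at most 1, and it does not depend on $d$. Splitting the terms according to whether $|\zeta_{jk}|\le2\sqrt a$, and using (7), gives

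$$\xi^TYMd_A=\frac2D\sum_k\sum_{j\in A_k}\zeta_{jk}\,r_{jk}(d)\le4\sqrt a\,S+\frac4D\sum_k\sum_{j\in A_k}|\zeta_{jk}|\,\mathbf 1\{|\zeta_{jk}|>2\sqrt a\}.$$

The right side does not depend on $d$. Its double sum has $D|A|$ terms, each with expectation at most $e^{-2a}\le2^{-a}$. Thus $w(U)\le4\sqrt a\,S+4n2^{-a}$, which gives the stated bound. □

Call a pair of levels $(a,b)$ with $a\le b$ *heavy* if at least $\varepsilon n^2/(2(b+1)^3)$ edges of $G$ have one end in $V_a$ and the other in $V_b$.

Like Boland et al. [2], we choose the coefficients of the objective at random. Here they are confined to a subspace, so that the objective ignores the directions discarded in Lemma 3. We use Chevet's inequality [15, Theorem 8.7.1]: if $\Gamma$ has independent standard Gaussian entries and $U,U'$ are compact, then

$$\mathbb E\max_{u\in U,\,u'\in U'}u^T\Gamma u'\le C\bigl(R(U)w(U')+R(U')w(U)\bigr) \tag{8}$$

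for an absolute constant $C$.

**Proposition 2.** *There are $c_\varepsilon>0$ and $n_\varepsilon$, depending only on $\varepsilon$, with the following property. If $n\ge n_\varepsilon$ and $(a,b)$ is heavy, then $(G,\mathcal P)$ has a $\lambda$-witness with*

$$\lambda=c_\varepsilon\sqrt n\;\frac{2^{\,a-b/2}}{(b+1)^8}.$$

*Proof.* Put $N=\varepsilon n^2/(b+1)^3$. There are disjoint sets $A\subseteq V_a$ and $B\subseteq V_b$ joined by at least $N/4$ edges. Indeed, take $V_a$ and $V_b$ if $a<b$, and a maximum cut of $V_a$ if $a=b$.

No index in $A\cup B$ is $(b+1)$-tight. So at most $\eta n^2/(b+1)^3=N/16$ of these edges have $t_{jk}\le2^{-b-1}$. Let $F$ consist of the others. Then $|F|\ge3N/16$, and (4) gives $g_{jk}(z)\ge2^{-b}/100$ on $F$.

Apply Lemma 3 to $A$ and to $B$, obtaining $H_A,U_A$ and $H_B,U_B$. Let $\mathcal S$ be the space of matrices in $\mathbb R^{A\times B}$ that are supported on $F$, have all columns in $H_A$, and have all rows in $H_B$. The last two conditions impose at most $2b^3n/\eta$ linear equations. Since $b\le\log_2(n+1)$, this number is at most $N/16$ for $n\ge n_\varepsilon$. Hence $\dim\mathcal S\ge N/8$.

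Let $Q$ be the orthogonal projection of a standard Gaussian matrix $\Gamma\in\mathbb R^{A\times B}$ onto $\mathcal S$. We compare

$$\Phi(Q)=\sum_{jk\in F}|Q_{jk}|\,g_{jk}(z)\qquad\text{and}\qquad T(Q)=\max_{u\in U_A,\,u'\in U_B}u^TQu'.$$

The variances $v_{jk}$ of the entries of $Q$ lie in $[0,1]$ and sum to $\dim\mathcal S$. As $\mathbb E|Q_{jk}|=\sqrt{2v_{jk}/\pi}\ge v_{jk}/2$, we get

$$\mathbb E\,\Phi(Q)\ge2^{-b}N/1600. \tag{9}$$

The matrix $\Gamma-Q$ is centered and independent of $Q$, and $T$ is convex. Jensen's inequality gives $\mathbb E\,T(Q)\le\mathbb E\,T(\Gamma)$. By (8), Lemma 3 and $a\le b$,

$$\mathbb E\,T(Q)\le C'\eta^{-3/2}(b+1)^5\,n^{3/2}\,2^{-a-b/2}, \tag{10}$$

where $C'$ is an absolute constant.

For a sufficiently small $c_\varepsilon$, (9) and (10) imply $\mathbb E\,\Phi(Q)>2\lambda\,\mathbb E\,T(Q)$. Some $Q\in\mathcal S$ therefore satisfies $\Phi(Q)>2\lambda T(Q)\ge0$. Scale it so that $\Phi(Q)=2\lambda$, which makes $T(Q)\le1$, and set

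$$f(x)=(x-z)_A^T\,Q\,(x-z)_B .$$

This is a bilinear function on $G$. Its value is unchanged when the two vectors are projected onto $H_A$ and $H_B$. Since $x-z\in K$ and $K=-K$, it follows that $|f|\le T(Q)\le1$ on $\mathcal P$. Finally, $f^+(z)-f^-(z)=2\lambda$, so $f$ or $-f$ is a $\lambda$-witness. □

When $a=b$, the factor $2^{a/2}/(a+1)^8$ is bounded below by a positive constant. This gives a bound with no logarithmic loss for the complete graph $K_n$.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every $n\ge2$ and every region $\mathcal P\subset\mathbb R^n$, the pair $(K_n,\mathcal P)$ has a $c\sqrt n$-witness. Consequently,*

$$\inf_{\mathcal P}\rho(K_n,\mathcal P)=\Theta(\sqrt n).$$

*Proof.* Take $\varepsilon=\frac1{10}$ and $n$ large. Since $\sum_{i\ge0}(i+1)^{-3/2}<3$, some level $a$ has $|V_a|\ge n/(3(a+1)^{3/2})$. As $a\le\log_2(n+1)$, we have $|V_a|\ge10$. Thus $V_a$ spans at least

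$$\frac9{20}|V_a|^2\ge\frac{n^2}{20(a+1)^3}$$

edges. So $(a,a)$ is heavy, and Proposition 2 supplies the witness.

The lower bound on $\rho$ follows from (3). For the upper bound, Boland et al. [2, Theorem 2] prove that $\operatorname{mgap}_f\le600\sqrt n\,\operatorname{hgap}_f$ on $[0,1]^n$ for every bilinear $f$. □

The projections in [11] and [12] can also exploit an objective cutoff, and the bounds can be refined repeatedly. We allow the best possible cutoff, $f^*=\min_{\mathcal P}f$. Put $\mathcal P_0=\mathcal P$, let $f_r^-$ be the pairwise underestimator built from $\mathcal P_r$, and define

$$\mathcal P_{r+1}=\{x\in\mathcal P_r:f_r^-(x)\le f^*\}.$$

**Corollary 1.** *For the objective in Theorem 1, we have $f^*\ge-1$, while $\min_{\mathcal P_r}f_r^-\le-c\sqrt n/4$ for all $0\le r\le c\sqrt n/16$.*

*Proof.* Write $\lambda=c\sqrt n$ and translate so that $z=0$. The case $r=0$ is immediate, so assume $\lambda\ge16$ and put $\delta=8/\lambda$.

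Suppose $t\mathcal P\subseteq\mathcal P_r$ with $\frac12\le t\le1$. Enlarging a region can only lower its pairwise underestimator, and $f$ is homogeneous of degree two. Hence

$$f_r^-(0)\le t^2f^-(0)\le-\lambda/4. \tag{11}$$

For $y\in t\mathcal P$ we have $f_r^-(y)\le f(y)\le1$. Convexity then gives

$$f_r^-((1-\delta)y)\le1-\delta\lambda/4=-1\le f^*.$$

Thus $(1-\delta)t\mathcal P\subseteq\mathcal P_{r+1}$. Since $(1-\delta)^r\ge\frac12$ for $r\le\lambda/16$, induction shows that (11) holds for all these $r$. □

## 5 Using colorings of the graph

If $G$ has few edges inside each level, a region can benefit from placing different groups of variables at different depths. Proposition 2 limits this benefit, because only $\log_2(n+1)$ positive levels are available.

**Theorem 2.** *Let $L\ge2$ and $0<\varepsilon<1$. Suppose that at least $\varepsilon n^2$ edges must be deleted from $G$ to make it $(L-1)$-colorable. Then for every region $\mathcal P$, the pair $(G,\mathcal P)$ has a $\lambda$-witness with*

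$$\lambda=c'_\varepsilon\,n^{\kappa_L}/(\log n)^8,$$

*where $c'_\varepsilon>0$ depends only on $\varepsilon$.*

*Proof.* Assume $n\ge n_\varepsilon$. If some pair $(a,a)$ is heavy, Proposition 2 gives a witness of order $\sqrt n$, which suffices. Suppose there is no such pair.

Delete the edges belonging to pairs of levels that are not heavy. Their number is at most

$$\sum_{b\ge0}(b+1)\,\frac{\varepsilon n^2}{2(b+1)^3}<\varepsilon n^2,$$

so the remaining graph is not $(L-1)$-colorable.

Call an increasing sequence of levels a *chain* if each consecutive pair is heavy. As in the Gallai–Roy theorem, color $V_i$ by the number of terms in a longest chain ending at $i$. This properly colors the remaining graph. Hence there is a chain $i_1<\dots<i_L$.

The following sum telescopes:

$$\sum_{l=1}^{L-1}2^{1-l}\Bigl(i_l-\frac{i_{l+1}}2\Bigr)=i_1-2^{1-L}i_L\ge-2^{1-L}\log_2(n+1).$$

Its weights add up to $2^{1-L}(2^L-2)$. So for some $l$,

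$$i_l-\frac{i_{l+1}}2\ge-\frac{\log_2(n+1)}{2^L-2}.$$

Applying Proposition 2 to $(i_l,i_{l+1})$ completes the proof. □

Making all the differences $i_l-i_{l+1}/2$ equal suggests a region that attains the exponent. It has one cardinality constraint for each color class. Its analysis adapts the random sign argument used for the box in [2].

**Theorem 3.** *Let $L\ge2$, and let $G$ have a proper coloring with classes $W_1,\dots,W_L$. Define*

$$\beta_l=\frac{2^{L-1}-2^{l-1}}{2^{L-1}-1},\qquad s_l=\lceil n^{\beta_l}\rceil,\qquad\mathcal P=\Bigl\{x\in[0,1]^n:\sum_{j\in W_l}x_j\le s_l,\ l=1,\dots,L\Bigr\}.$$

*Then every bilinear function $f$ on $G$ satisfies*

$$\max_{\mathcal P}\operatorname{mgap}_f\le2L^2\,n^{\kappa_L}\max_{\mathcal P}\operatorname{hgap}_f .$$

*Proof.* The bounding box is $[0,1]^n$, so the McCormick interval for $\sigma_{jk}$ has length at most $x_k$. Fix $l<h$, and regard the coefficients between $W_l$ and $W_h$ as a matrix $Q\in\mathbb R^{W_l\times W_h}$. Let $J$ index its $\min\{s_h,|W_h|\}$ columns of largest 1-norm. At any point of $\mathcal P$, this block contributes at most

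$$Z:=\sum_{j\in W_l}\sum_{k\in J}|Q_{jk}|$$

to $\operatorname{mgap}_f$.

Khintchine's inequality [14] states that $\mathbb E|p^Tv|\ge\|p\|/\sqrt2$ when $v$ has independent uniform signs. Together with the Cauchy–Schwarz inequality, it yields a vector $v$, with entries $\pm1$ on $J$ and zeros elsewhere, such that $\|Qv\|_1\ge Z/\sqrt{2s_h}$.

Let $u$ record the signs of the $\min\{s_l,|W_l|\}$ entries of $Qv$ of largest absolute value, with zeros elsewhere. Then

$$u^TQv\ge\frac{s_l}{n}\cdot\frac{Z}{\sqrt{2s_h}}. \tag{12}$$

Split $u=u^+-u^-$ and $v=v^+-v^-$ into positive and negative parts, and extend these by zeros to $\mathbb R^n$. The four points $u^\pm+v^\pm$ lie in $\mathcal P$, and

$$f(u^++v^+)+f(u^-+v^-)-f(u^++v^-)-f(u^-+v^+)=u^TQv.$$

The first two points have the same midpoint as the last two. At this midpoint, $\operatorname{hgap}_f\ge u^TQv/2$.

Now use (12) with $s_l\ge n^{\beta_l}$ and $s_h\le2n^{\beta_{l+1}}$ to obtain

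$$Z\le4\,n^{1-\beta_l+\beta_{l+1}/2}\max_{\mathcal P}\operatorname{hgap}_f=4\,n^{\kappa_L}\max_{\mathcal P}\operatorname{hgap}_f.$$

Summing over the $\binom L2$ blocks gives the result. □

**Corollary 2.** *Fix $L\ge2$, and let $G$ be the complete $L$-partite graph with parts of size $n/L$. For a constant $c_L>0$,*

$$c_L\,\frac{n^{\kappa_L}}{(\log n)^8}\le\inf_{\mathcal P}\rho(G,\mathcal P)\le2L^2\,n^{\kappa_L}.$$

*Proof.* The graph contains $(n/L)^L$ copies of $K_L$, and each edge lies in $(n/L)^{L-2}$ of them. At least $n^2/L^2$ edges must be deleted to destroy them all. Apply Theorem 2 with $\varepsilon=1/L^2$, together with (3) and Theorem 3. □

**Example 2.** For $L=3$, the region in Theorem 3 is the product of a cube, a cube with coordinate sum at most $\lceil n^{2/3}\rceil$, and a simplex. Its ratio is $O(n^{1/3})$, compared with $\Theta(\sqrt n)$ on the box. For three equal blocks, no region has a smaller exponent, even with exact hulls over all its projections.

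## 6 Constraints that link different products

The loss in Theorem 1 can disappear when inequalities from two different projections are multiplied, as in the reformulation-linearization technique [13]. Consider

$$\mathcal P=\{x:0\le x_1\le\dots\le x_n\le1\}.$$

Set $x_i=0$ for $i\le0$ and $x_i=1$ for $i>n$. The barycentric coordinates of this simplex are $u_i=x_{i+1}-x_i$ for $0\le i\le n$.

For $|i-h|\ge2$, the product $u_iu_h$ contains no squares. Let $\phi_{ih}(x,\sigma)$ be its linearization. The constraints

$$\phi_{ih}\ge0\quad(|i-h|\ge2),\qquad\sum_{h:\,|i-h|\ge2}\phi_{ih}\le u_i\quad(0\le i\le n) \tag{13}$$

are valid, since the second family linearizes $u_i(x_{i+2}-x_{i-1})\ge0$. Each constraint comes from a product of two linear inequalities with at most two variables each.

The next proof is the familiar construction with vertices and edge midpoints of a simplex [3, 6], written in these coordinates.

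**Proposition 3.** *For every bilinear $f$ and every $x$ in this region, the values of the linearized objective allowed by (13) lie in an interval of length at most $2\operatorname{hgap}_f(x)$.*

*Proof.* For $j<k$ we have the identity $x_jx_k=x_j-\sum_{i<j}\sum_{h\ge k}u_iu_h$. So

$$f=\ell+\sum_{h\ge i+2}\omega_{ih}u_iu_h$$

for an affine function $\ell$ and coefficients $\omega_{ih}$. The linearized objective is $\ell+\sum\omega_{ih}\phi_{ih}$.

Given a solution of (13), put mass $2\phi_{ih}$ at the midpoint of vertices $i$ and $h$ for each $h\ge i+2$. Put mass $u_i-\sum_{h:|i-h|\ge2}\phi_{ih}$ at vertex $i$. This is a probability distribution on $\mathcal P$ with mean $x$, and the expected value of $f$ is

$$\ell(x)+\tfrac12\sum\omega_{ih}\phi_{ih}.$$

This value lies between the two envelopes at $x$. Hence $\sum\omega_{ih}\phi_{ih}$ varies by at most $2\operatorname{hgap}_f(x)$. □

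On this region, $O(n^2)$ linear inequalities achieve a factor 2, while by Theorem 1 the exact pairwise hulls lose a factor $\Omega(\sqrt n)$.

## 7 Conclusions

Two-dimensional projections can improve the largest gap of an individual relaxation by a factor of order $n$, although by at most 4 on centrally symmetric regions. They do not improve the best worst-case guarantee that a region can have. That guarantee has order $\sqrt n$ for general bilinear functions and exponent $\kappa_L$ for $L$ equal blocks, and in both cases the McCormick inequalities attain it on a suitable polytope. A better order requires information beyond the individual sets $\Xi^{jk}$.

We have not determined the logarithmic factor in Corollary 2. Also, Proposition 3 shows that inequalities involving four of the original variables can give a constant ratio for the complete graph on some regions. We do not know whether three variables suffice.
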